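# APPROXIMATE CERTAINTY EQUIVALENCE FOR LINEAR SYSTEMS WITH EVEN CONVEX COSTS OF POWER GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilizable discrete time linear systems of any dimension are considered. The running cost is convex, even, positive away from the origin, and grows along rays between two powers $1<p\le q<\infty$. One explicit strategy, which uses no information about the law of the noise, is shown to be optimal up to a factor that depends only on $p$, $q$ and, polynomially, on the number $n$ of state and control variables. This holds for the expected total cost under arbitrary martingale difference noise, and for the average cost under i.i.d. symmetric noise. In the latter case it also holds for the long run exponential functional, for all positive risk parameters at once, when the risk parameter is divided by the same factor. An example shows that for the total cost a factor polynomial in $n$ cannot be avoided.

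2020 *Mathematics Subject Classification*: Primary 93E20; Secondary 49N10, 60G42.

*Key words and phrases*: linear convex control, certainty equivalence, martingale noise, long run exponential functional.

**1. Introduction.** On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathcal P)$ consider the system

$$x_{t+1}=Ax_t+Bu_t+W_{t+1},\qquad t=0,1,\dots,\tag{1}$$

where $x_t\in\mathbb R^d$, $u_t\in\mathbb R^m$, the point $x_0$ is deterministic, $(W_t)$ is adapted and $(A,B)$ is stabilizable. A strategy is an adapted sequence $V=(u_t)$, and its trajectory is $z_t^V=(x_t,u_t)\in\mathbb R^n$, where $n=d+m$. The running cost $c:\mathbb R^n\to[0,\infty)$ is assumed to be convex, even and positive away from $0$, and to satisfy, for some $1<p\le q<\infty$,

$$s^pc(z)\le c(sz)\le s^qc(z),\qquad s\ge1,\ z\in\mathbb R^n.\tag{2}$$

An example is any positive definite sum $\sum_i\|L_iz\|_{(i)}^{p_i}$ with arbitrary norms, matrices $L_i$ and exponents $p_i\in[p,q]$. Put $p'=p/(p-1)$.

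Call a strategy *law-free* if $u_t$ is a Borel function of $x_0,W_1,\dots,W_t$ which is chosen before the filtration and the law of the noise are specified. By (1) it can be implemented from the observed states.

For quadratic costs one law-free strategy is optimal for all centered noise. This is the certainty equivalence principle of [15] and [17]. Duncan, Pasik-Duncan and Stettner [6] obtain it for scalar systems with general conditionally symmetric noise. For even strictly convex costs they characterize the optimal controls by Bellman equations (see also [3]). These equations contain the law of the noise and, for exponential functionals, the risk parameter. The question studied here is how much is lost if one has to control a linear convex system without this information.

The answer is that the loss is bounded in terms of the dimension and the growth exponents alone. Let

$$\kappa=10^7\,q\,(np')^{3/2}d^6.\tag{3}$$

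A law-free strategy with trajectory $\hat z$ is constructed such that, for every martingale difference noise,

$$E\sum_{t\ge0}c(\hat z_t/\kappa)\le\inf_VE\sum_{t\ge0}c(z^V_t)$$

(Theorem 4.1). By (2) its cost is at most $\kappa^q$ times the optimal one. The competing strategies may be nonlinear, may use the law of the noise, and may use any further information in $(\mathcal F_t)$, for example future volatilities. No stability margin, condition number or curvature of $c$ enters $\kappa$. For i.i.d. symmetric noise the same strategy satisfies an analogous inequality for the average cost and for all long run exponential functionals simultaneously (Theorem 5.3). Theorem 6.1 shows that, for the total cost, no law-free strategy guarantees a ratio below $(n^{1/6}/5)^q$ on all systems.

Ratio bounds for designs that ignore the uncertainty go back to [19], where they concern norm costs in open loop problems. Numerical suboptimality bounds for individual problems are developed in [18]. In [9] exact independence of the noise law is retained for special Bregman costs, in which the state and control penalties are tied so that the value function stays quadratic. Regret bounds for convex costs such as [1] compare with linear strategies and contain stability parameters. The competitive ratios of [8] concern quadratic costs and depend on the system. A ratio depending only on the dimension is known from [14] for the fully actuated integrator with a norm as the control cost. We know of no earlier ratio that is uniform over all stabilizable systems and all costs satisfying (2).

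The strategy runs one linear quadratic regulator for each dyadic level of $c$ and thresholds the differences between neighbouring regulators. Joining two controllers through a saturation is an idea of [16], and thresholding scale by scale is familiar from wavelet shrinkage [5]. The uniformity comes from a bound, due to Boyd and Doyle [4], for the sum of an impulse response in terms of the order of the system. The cases needed are proved below.

**2. Linear quadratic problem with general noise.** Fix a Euclidean norm $|\cdot|$ on $\mathbb R^n$. By the theory of the Riccati equation [12] there are positive definite matrices $P,R$ and a matrix $K$ such that $F=A+BK$ has spectral radius less than one and, for $z=(x,u)$,

$$|z|^2+(Ax+Bu)^{\mathsf T}P(Ax+Bu)=x^{\mathsf T}Px+|e(z)|^2,\qquad e(z)=R^{1/2}(u-Kx).\tag{4}$$

Here $\mathbb R^m$ has its usual norm. Give $\mathbb R^d$ the inner product defined by $P$. Adjoints and operator norms refer to these three Euclidean structures. Put $G=BR^{-1/2}$, $Cx=(x,Kx)$, $De=(0,R^{-1/2}e)$, and

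$$N_0=D,\qquad N_j=CF^{j-1}G,\qquad M_j=G^*(F^*)^{j-1}\quad(j\ge1),\qquad \nu(v)=\sum_{j\ge1}|M_jv|.$$

For any sequence $\eta$ in $\mathbb R^m$, the convolution $(N*\eta)_t=\sum_{j=0}^tN_j\eta_{t-j}$ solves (1) with zero noise and zero initial state. Let $z^\circ$ be the trajectory of the regulator $u_t=Kx_t$.

LEMMA 2.1. *For every trajectory $z$, with $e_t=e(z_t)$, and every $r\ge1$,*

$$z=z^\circ+N*e,\tag{5}$$

$$e_t=\sum_{j=0}^{r-1}N_j^*z_{t+j}-\sum_{j=1}^rM_jW_{t+j}+M_rx_{t+r}.\tag{6}$$

*Moreover $\sum_j\|N_j\|\le3d$, and there are exponentially decaying $\theta_j\ge0$ with $\sum_{j\ge1}\theta_j\le d$ and $|M_jv|\le\theta_j\nu(v)$ for all $v$.*

*Proof.* Since $z_t=Cx_t+De_t$ and $x_{t+1}=Fx_t+Ge_t+W_{t+1}$, (5) holds. By (4) the map $(x,e)\mapsto(Fx+Ge,\,Cx+De)$ is an isometry, so its adjoint is a left inverse. Hence

$$e_t=D^*z_t+G^*(x_{t+1}-W_{t+1}),\qquad x_t=C^*z_t+F^*(x_{t+1}-W_{t+1}).$$

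Repeated substitution of the second equality into the first gives (6).

The isometry also gives $\|D\|\le1$, $F^*F+C^*C=I$ and $FF^*+GG^*\le I$. By telescoping, the Hilbert–Schmidt norms satisfy

$$\sum_{i\ge0}\|CF^i\|_{HS}^2\le d,\qquad\sum_{i\ge0}\|F^iG\|_{HS}^2\le d.$$

Now $N_{2i+1}=(CF^i)(F^iG)$ and $N_{2i+2}=(CF^{i+1})(F^iG)$. The Cauchy–Schwarz inequality yields $\sum_j\|N_j\|\le1+2d$.

Finally apply Auerbach's lemma to the seminorm $\nu$. There are at most $d$ vectors $b_i$ with $\nu(b_i)=1$ such that, modulo the kernel of $\nu$, each $v$ equals $\sum_iv_ib_i$ with $|v_i|\le\nu(v)$. Take $\theta_j=\sum_i|M_jb_i|$. ■

Let $0<\beta\le1$. For nonnegative processes write $a\preceq b$ if

$$E\sum_{t\ge0}\beta^t\phi(a_t)\le E\sum_{t\ge0}\beta^t\phi(b_t)$$

for every convex nondecreasing $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. This relation is transitive and is preserved by multiplication by positive constants. By convexity, $a\preceq\alpha b$ and $a'\preceq\alpha'b$ imply $a+a'\preceq(\alpha+\alpha')b$. For $\omega_j\ge0$, Jensen's inequality and a shift of the time index give

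$$\Big(\sum_{j\le t}\omega_ja_{t-j}\Big)_t\preceq\Big(\sum_j\omega_j\Big)a,\qquad\Big(\sum_{j\ge0}\omega_jE[a_{t+j}|\mathcal F_t]\Big)_t\preceq\Big(\sum_j\omega_j\beta^{-j}\Big)a.\tag{7}$$

Call a trajectory *tempered* if $E|z_t|$ is bounded by a polynomial in $t$. If one trajectory is tempered, then by (1) $E|W_t|$ is polynomially bounded, so $z^\circ$ is tempered too. In that case put $v_t=E[W_{t+1}|\mathcal F_t]$. The noise is not assumed to be centered in the next lemma.

LEMMA 2.2. *There is $\beta_0<1$, depending only on $A$, $B$ and $|\cdot|$, with the following property. If $\beta\in[\beta_0,1]$, $z$ is tempered and $a_t=|z_t|+\nu(v_t)$, then*

$$|e(z)|\preceq5d\,a,\qquad|z^\circ|\preceq16d^2a.$$

*Proof.* Condition (6) on $\mathcal F_t$ and let $r\to\infty$. The last term tends to zero in $L^1$. By Lemma 2.1,

$$|e_t|\le\sum_{j\ge0}\omega_jE[a_{t+j}|\mathcal F_t],\qquad\omega_j=\|N_j\|+\theta_{j+1}.$$

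The $\omega_j$ decay exponentially and their sum is at most $4d$. Hence $\sum_j\omega_j\beta^{-j}\le5d$ for $\beta$ close to one, and (7) gives the first assertion. By (5) and (7), $|z^\circ|\preceq(1+3d\cdot5d)a$. ■

John's theorem [11] states that for each norm $\|\cdot\|$ on $\mathbb R^n$ there is a Euclidean norm with $\|z\|\le|z|\le\sqrt n\|z\|$. This settles the case in which all level sets of the cost have the same shape, and no growth condition is needed there.

COROLLARY 2.3. *Let $\|\cdot\|$ be a norm and let $z^\circ$ be the regulator for its John norm. For every martingale difference noise and every convex nondecreasing $\phi$ with $\phi(0)=0$,*

$$E\sum_{t\ge0}\phi\big(\|z_t^\circ\|/(16d^2\sqrt n)\big)\le\inf_VE\sum_{t\ge0}\phi(\|z^V_t\|).$$

*Proof.* Unless $\phi\equiv0$, a trajectory of finite cost is tempered. Apply Lemma 2.2 with $\beta=1$ and $v_t=0$. ■

**3. Construction of the strategy.** For $k\in\mathbb Z$ let $\|\cdot\|_k$ be the norm whose unit ball is $\{c\le2^k\}$. From (2),

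$$2^{(k-j)/q}\|z\|_k\le\|z\|_j\le2^{k-j}\|z\|_k\qquad(j\le k),\tag{8}$$

$$\|z\|_k\le\max\{1,(2^{-k}c(z))^{1/p}\}.\tag{9}$$

Choose Euclidean norms with $\|z\|_k\le|z|_k\le\sqrt n\|z\|_k$. Let $e^k,N^k,\nu_k$ be the objects of Section 2 for $|\cdot|_k$. Let $z^k$ be the trajectory of the corresponding regulator, with the given initial state and noise. Put

$$\eta^k_t=e^k(z^{k+1}_t),\qquad y^k_t=\|z^k_t\|_k+|\eta^k_t|.$$

The vectors $z_t^k$ and $\eta_t^k$ are linear functions of $x_0,W_1,\dots,W_t$, and (5) gives

$$z^{k+1}-z^k=N^k*\eta^k.\tag{10}$$

The following constants are used:

$$\Lambda=200nd^3,\qquad\Gamma=32d^2\sqrt{np'},\qquad h=48p'\Gamma\Lambda.$$

Note that $28dqh\le\kappa$.

LEMMA 3.1. *If $\Theta\ge0$ and $r_k\le\max\{1,(2^{-k}\Theta)^{1/p}\}$ for all $k$, then for $0<\varepsilon\le1$*

$$\sum_k2^k(\varepsilon r_k-1)_+\le2p'\varepsilon\Theta.$$

*Proof.* Only terms with $2^k<\Theta$ contribute. Their sum is at most

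$$\varepsilon\Theta^{1/p}\sum_{2^k<\Theta}2^{k/p'}\le\frac{\varepsilon\Theta}{1-2^{-1/p'}}\le2p'\varepsilon\Theta.\qquad■$$

LEMMA 3.2. *For each $k$ there is $\beta_k<1$, independent of the noise, such that for $\beta\in[\beta_k,1]$ and every tempered trajectory $z$,*

$$y^k\preceq\Lambda a^k,\qquad\text{where }a^k_t=\|z_t\|_k+\nu_k(v_t)+\nu_{k+1}(v_t).$$

*Proof.* By Lemma 2.2 and (8), both $|z^k|_k$ and $|z^{k+1}|_{k+1}$ are $\preceq16d^2\sqrt n\,a^k$. Since $|\cdot|_k\le2\sqrt n\,|\cdot|_{k+1}$, it follows that $|z^{k+1}|_k\preceq32nd^2a^k$. Now apply Lemma 2.2 at level $k$ to the trajectory $z^{k+1}$:

$$|\eta^k|\preceq5d\big(|z^{k+1}|_k+\nu_k(v)\big)\preceq165nd^3a^k.$$

Adding the bounds for $z^k$ and $\eta^k$ completes the proof. ■

Let $\operatorname{sat}$ be the projection of $\mathbb R^m$ onto the ball of radius $2h$ about the origin. For $j\in\mathbb Z$ define

$$\hat z=z^j+\sum_{k\ge j}N^k*(\eta^k-\operatorname{sat}\eta^k)-\sum_{k<j}N^k*\operatorname{sat}\eta^k.\tag{11}$$

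Thus the regulator of level $k$ is moved toward that of level $k+1$ only by the part of their difference that exceeds a threshold. Define also, for $T\le\infty$,

$$\Psi_T(x_0,W)=\sum_k2^k\sum_{t<T}(y^k_t/h-1)_+.\tag{12}$$

This is a jointly convex and even function of $(x_0,W)$, and it vanishes at the origin.

PROPOSITION 3.3. *The series in (11) converge and $\hat z$ does not depend on $j$. It is the trajectory of a law-free strategy $\hat V$. For every noise path and every $T\le\infty$,*

$$\sum_{t<T}c(\hat z_t/\kappa)\le\Psi_T(x_0/2,W/2).\tag{13}$$

*Proof. Step 1. Convergence.* By (8) and Lemma 2.1,

$$\sum_{k<j}\|(N^k*\operatorname{sat}\eta^k)_t\|_j\le6dh\sum_{i\ge1}2^{-i/q}\le12dqh.\tag{14}$$

Next, $\eta^k_t\to0$ as $k\to\infty$ for each $t$ and each noise path. By linearity and time invariance it suffices to check this for zero noise and an arbitrary initial state. Let $z$ be the trajectory of a fixed stabilizing linear feedback. Lemma 3.2 with $\beta=1$ and $\phi(r)=r$ gives, for $k\ge0$,

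$$\sum_t|\eta_t^k|\le\Lambda\sum_t\|z_t\|_k\le\Lambda2^{-k/q}\sum_t\|z_t\|_0,$$

which tends to zero. So at each time the first series in (11) has finitely many nonzero terms.

Independence of $j$ follows from (10). Each convolution solves the homogeneous system from zero, so $\hat z$ solves (1) with the given initial state and noise. Clearly $\hat z_t$ is a fixed Borel function of $x_0,W_1,\dots,W_t$.

*Step 2. The estimate.* Put

$$S_t=\sum_k2^k\Big[(\|z^k_t\|_k-2h)_++\sum_{i=0}^t\|N^k_i\|\,(|\eta^k_{t-i}|-2h)_+\Big],\qquad b=14dqh.$$

From (8), (11) and (14),

$$\|\hat z_t\|_j\le b+2^{-j}S_t\qquad\text{for every }j.$$

Hence $c(\hat z_t/2b)\le2^j$ whenever $2^j\ge S_t/b$. Since $j$ can be chosen separately for each time and each path, $c(\hat z_t/2b)\le2S_t/b$. Furthermore

$$\sum_{t<T}S_t\le3d\sum_k2^k\sum_{t<T}(y_t^k-2h)_+=6dh\,\Psi_T(x_0/2,W/2).$$

As $12dh\le b$ and $2b\le\kappa$, (13) follows. ■

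**4. Total cost and finite horizon problems.** Let $w(x)$ be the infimum of $\sum_{t\ge0}c(z_t)$ over trajectories from $x$ with zero noise. Stabilizability makes $w$ finite. It is convex, hence continuous.

THEOREM 4.1. *Assume that $(A,B)$ is stabilizable, that $c$ is convex, even, positive away from $0$ and satisfies (2), and that $E[W_{t+1}|\mathcal F_t]=0$ for all $t$. Then for every $x_0$*

$$E\sum_{t\ge0}c(\hat z_t/\kappa)\le E\,\Psi_\infty(x_0,W)\le\inf_VE\sum_{t\ge0}c(z^V_t).\tag{15}$$

*Furthermore, for every finite $T$,*

$$E\Big[\sum_{t<T}c(\hat z_t/\kappa)+w(\hat x_T/\kappa)\Big]\le\inf_VE\Big[\sum_{t<T}c(z^V_t)+w(x^V_T)\Big].\tag{16}$$

*In both problems the cost of $\hat V$ is at most $\kappa^q$ times the optimal cost.*

*Proof.* The first inequality in (15) follows from (13) and the convexity of $\Psi_\infty$. Let $z$ be a trajectory of finite cost. It is tempered and $v_t=0$. Lemma 3.2 with $\beta=1$, followed by (9) and Lemma 3.1, gives

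$$E\,\Psi_\infty(x_0,W)\le E\sum_t\sum_k2^k\Big(\frac{\Lambda}{h}\|z_t\|_k-1\Big)_+\le\frac{2p'\Lambda}{h}\,E\sum_tc(z_t).$$

Since $2p'\Lambda\le h$, this proves (15).

For (16), replace $W_t$ by zero for $t>T$. In the equation $w(x)=\min_u[c(x,u)+w(Ax+Bu)]$ the function being minimized is continuous and coercive, so there is a Borel selector. Continuing any strategy by this selector from time $T$ costs at most $w(x^V_T)$. On the other hand $(\hat z_t/\kappa)_{t\ge T}$ is a trajectory with zero noise, so its cost is at least $w(\hat x_T/\kappa)$. Thus (15) implies (16).

The last assertion follows from the upper bound in (2), which $w$ inherits from $c$. ■

REMARK 4.2. The theorem applies to the conditionally symmetric noise of [6] whenever that noise is integrable. It also shows that the optimal total cost lies between $E\Psi_\infty$ and $\kappa^qE\Psi_\infty$. The quantity $E\Psi_\infty$ involves only linear filters of the noise and no minimization over strategies.

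**5. Average cost and long run exponential functionals.** In this section the $W_t$ have a common symmetric law $\mu$, and $W_{t+1}$ is independent of $\mathcal F_t$. For $X\ge0$ put $\mathcal E_0[X]=EX$ and $\mathcal E_\gamma[X]=\gamma^{-1}\ln Ee^{\gamma X}$ for $\gamma>0$. Define

$$J^\gamma(V)=\limsup_{T\to\infty}\frac1T\,\mathcal E_\gamma\Big[\sum_{t<T}c(z^V_t)\Big],\qquad\lambda^*(\gamma)=\inf_VJ^\gamma(V).$$

Even for quadratic costs and Gaussian noise the optimal strategy depends on $\gamma$ and on the covariance of the noise [10].

Let $H(\cdot|\cdot)$ denote relative entropy. Recall from [7] that for $\gamma>0$ and $\mathcal Q\ll\mathcal P$

$$E_{\mathcal Q}X\le\mathcal E_\gamma[X]+H(\mathcal Q|\mathcal P)/\gamma,\tag{17}$$

with equality if $X$ is bounded and $d\mathcal Q/d\mathcal P$ is proportional to $e^{\gamma X}$.

If $\lambda>\lambda^*(\gamma)$, there are a trajectory $z$ and a finite $L\ge0$ such that

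$$\mathcal E_\gamma\Big[\sum_{t<S}c(z_t)\Big]\le\lambda S+L\qquad\text{for all }S.\tag{18}$$

In particular $\mu$ is then integrable, with mean zero.

A change of measure gives the noise a drift, which enters Lemma 3.2 through $\nu_k$. The next lemma shows that a large drift requires a large entropy. The idea is that switching the drift on and off in a resonant but unpredictable way is expensive for every strategy.

LEMMA 5.1. *Let $\gamma>0$ and assume (18). If a probability measure $\mu'$ has a bounded density with respect to $\mu$ and has mean $v$, then for all $k$*

$$\nu_k(v)\le\Gamma\max\{1,(2^{-k}\Theta)^{1/p}\},\qquad\Theta=\lambda+H(\mu'|\mu)/\gamma.$$

*Proof.* Fix $k$ and use the notation of Section 2 for the norm $|\cdot|_k$.

*Step 1. A Hankel operator.* Put $g_j=M_jv$ and

$$(\mathcal H\alpha)_r=\sum_{i\ge0}g_{r+i}\alpha_i,\qquad r\ge1.$$

This defines an operator from real square summable sequences to $\mathbb R^m$-valued ones. Its rank is at most $d$. Let $\sigma$ be its norm.

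By the singular value decomposition, $g_{r+i}=\sum_{l\le d}\sigma_l\,b^l_r\,\alpha^l_i$, with $0\le\sigma_l\le\sigma$ and sequences $b^l,\alpha^l$ of norm at most one. Take $r=i+1$ and then $r=i+2$, and sum over $i$ using the Cauchy–Schwarz inequality. This gives

$$\nu_k(v)\le2d\sigma.\tag{19}$$

Assume $\sigma>0$, and choose $\alpha$ of norm one such that $\mathcal H\alpha$ has norm $\sigma$.

*Step 2. A change of measure.* Enlarge the probability space by i.i.d. standard normal variables $(\xi_t)_{t\in\mathbb Z}$, independent of $\mathcal F$. Put

$$s_t=\sum_{i\ge0}\alpha_i\xi_{t-i},\qquad Y_t=\sum_{r\ge1}(\mathcal H\alpha)_r\,\xi_{t+r},\qquad Z_S=\prod_{\substack{1\le t\le S\\ s_t>0}}\frac{d\mu'}{d\mu}(W_t).$$

For $X$ measurable with respect to $\mathcal F_S\vee\sigma(\xi)$ write $E'X=E[Z_SX]$. These definitions are consistent as $S$ varies. Under $E'$ the law of $\xi$ is unchanged. Given $\xi$, the variable $W_t$ has law $\mu'$ if $s_t>0$ and law $\mu$ otherwise. The relative entropy up to time $S$ is at most $SH(\mu'|\mu)$. Hence (17) and (18) give

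$$E'\sum_{t<S}c(z_t)\le\Theta S+L.\tag{20}$$

*Step 3. Testing (6) against $Y_t$.* The variable $Z_te_t$ is independent of $Y_t$, so $E'\langle e_t,Y_t\rangle=0$. Since $s_{t+j}$ is standard normal and jointly Gaussian with $Y_t$,

$$E'\langle M_jW_{t+j},Y_t\rangle=\big\langle g_j,E[1_{\{s_{t+j}>0\}}Y_t]\big\rangle=\frac1{\sqrt{2\pi}}\sum_{r=1}^j\alpha_{j-r}\langle g_j,(\mathcal H\alpha)_r\rangle.$$

The sum of these numbers over $j\ge1$ is $\sigma^2/\sqrt{2\pi}$.

By (9), $\|z_t\|_k^p\le1+2^{-k}c(z_t)$, so $E'\|z_t\|_k^p=O(t)$ by (20). The Gaussian vector $Y_t$ satisfies $E|Y_t|^2=\sigma^2$, and therefore $(E|Y_t|^{p'})^{1/p'}\le\sqrt{p'}\,\sigma$. By Hölder's inequality the contribution of the last term in (6) vanishes as $r\to\infty$, and

$$\frac{\sigma^2}{\sqrt{2\pi}}=\sum_{j\ge0}E'\langle N_j^*z_{t+j},Y_t\rangle\le\sqrt{np'}\,\sigma\sum_{j\ge0}\|N_j\|\big(1+2^{-k}E'c(z_{t+j})\big)^{1/p}.$$

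Average this over $t<T$. By concavity and (20), the average of the last factor is at most

$$\big(1+2^{-k}(\Theta(T+j)+L)/T\big)^{1/p}.$$

Letting $T\to\infty$ gives $\sigma\le3d\sqrt{2\pi np'}\,(1+2^{-k}\Theta)^{1/p}$. Together with (19) and $12\sqrt{2\pi}<32$, this proves the lemma. ■

For a finite set $I\subset\mathbb Z$ let $\Psi^I_T$ be the sum (12) restricted to $k\in I$. The following lemma uses convexity and symmetry in the same way as Lemmas 2.1 and 6.1 of [6].

LEMMA 5.2. *For all $\gamma\ge0$, $S\ge0$ and $T\ge1$,*

$$\mathcal E_\gamma[\Psi^I_{S+T}(x_0,W)]\ge\mathcal E_\gamma[\Psi^I_S(x_0,W)]+\mathcal E_\gamma[\Psi^I_T(0,W)].$$

*Proof.* Put $X=(x_0,W_1,\dots,W_S)$ and $W'=(W_{S+1},W_{S+2},\dots)$. Then $\Psi^I_{S+T}=\Psi^I_S+\psi(X,W')$, where $\Psi_S^I$ depends only on $X$ and $\psi$ is jointly convex and even. By time invariance, $\psi(0,W')=\Psi^I_T(0,W')$.

For $f=\psi$ and for $f=e^{\gamma\psi}$,

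$$2f(0,W')\le f(X,W')+f(-X,W')=f(X,W')+f(X,-W').$$

Since $W'$ is symmetric and independent of $X$, it follows that $E[f(X,W')|X]\ge Ef(0,W')$. This implies the assertion. ■

THEOREM 5.3. *Let $A$, $B$ and $c$ be as in Theorem 4.1. Assume that the $W_t$ have a common symmetric law and that $W_{t+1}$ is independent of $\mathcal F_t$. Then for all $x_0$, $\gamma\ge0$ and $T\ge1$,*

$$\mathcal E_\gamma\Big[\sum_{t<T}c(\hat z_t/\kappa)\Big]\le w(x_0)+T\lambda^*(\gamma).\tag{21}$$

*In particular $J^{\gamma/\kappa^q}(\hat V)\le\kappa^q\lambda^*(\gamma)$ for every $\gamma\ge0$.*

*Proof.* Assume that $\lambda^*(\gamma)<\lambda<\infty$ and take $z$ and $L$ as in (18). Suppose first that $\gamma>0$.

*Step 1. Finitely many levels and a long horizon.* Fix a finite set $I$. Let $T\ge2$ be so large that $\beta=1-1/T\ge\beta_k$ for all $k\in I$. For $l>0$ put $X=\min\{\Psi^I_T(x_0,W),l\}$. Let $\mathcal Q$ have density proportional to $e^{\gamma X}$, and put $H=H(\mathcal Q|\mathcal P)$.

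By (17) and (18), $E_{\mathcal Q}\sum_{t<S}c(z_t)\le\lambda S+L+H/\gamma$ for all $S$. So $z$ is tempered under $\mathcal Q$. Multiplying by $(1-\beta)\beta^{S-1}$ and summing over $S\ge1$ gives

$$E_{\mathcal Q}\sum_t\beta^tc(z_t)\le\lambda T+L+H/\gamma.\tag{22}$$

Let $\mu_t$ be the conditional law of $W_{t+1}$ given $\mathcal F_t$ under $\mathcal Q$, and let $v_t$ be its mean. The density of $\mathcal Q$ is a function of finitely many $W_t$, bounded above and away from zero. Hence each $\mu_t$ has a bounded density with respect to $\mu$, and the chain rule for relative entropy [7] gives $\sum_tE_{\mathcal Q}H(\mu_t|\mu)=H$. With $\Theta_t=\lambda+H(\mu_t|\mu)/\gamma$ we get

$$E_{\mathcal Q}\sum_t\beta^t\Theta_t\le\lambda T+H/\gamma.\tag{23}$$

Apply Lemma 3.2 under $\mathcal Q$. By (9) and Lemma 5.1, the processes $a^k$ defined there satisfy

$$a^k_t\le3\Gamma\max\big\{1,\big(2^{-k}(c(z_t)+\Theta_t)\big)^{1/p}\big\}.$$

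Since $\beta^t\ge1/4$ for $t<T$, Lemmas 3.2 and 3.1 yield

$$E_{\mathcal Q}X\le4\sum_{k\in I}2^kE_{\mathcal Q}\sum_t\beta^t\Big(\frac{\Lambda a^k_t}{h}-1\Big)_+\le\frac{24p'\Gamma\Lambda}{h}\,E_{\mathcal Q}\sum_t\beta^t\big(c(z_t)+\Theta_t\big).$$

The constant equals $1/2$. So (22) and (23) give $E_{\mathcal Q}X\le\lambda T+L+H/\gamma$. By the equality case of (17), $\mathcal E_\gamma[X]\le\lambda T+L$. Letting $l\to\infty$,

$$\mathcal E_\gamma[\Psi^I_T(x_0,W)]\le\lambda T+L\qquad\text{for all sufficiently large }T.\tag{24}$$

For $\gamma=0$ the same argument proves (24), with $\mathcal Q=\mathcal P$, $v_t=0$, $\Theta_t=0$ and the terms $H/\gamma$ omitted.

*Step 2. All levels and all horizons.* Now let $T\ge1$ be arbitrary. By Lemma 5.2 and (24), for all large integers $r$,

$$r\,\mathcal E_\gamma[\Psi^I_T(0,W)]\le\mathcal E_\gamma[\Psi^I_{rT}(x_0,W)]\le\lambda rT+L.$$

Divide by $r$ and let $r\to\infty$. Then let $I\uparrow\mathbb Z$ and $\lambda\downarrow\lambda^*(\gamma)$. Monotone convergence gives

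$$\mathcal E_\gamma[\Psi_T(0,W)]\le T\lambda^*(\gamma).$$

By convexity, $\Psi_T(x_0/2,W/2)\le\Psi_T(x_0,0)+\Psi_T(0,W)$. By (15) with zero noise, $\Psi_T(x_0,0)\le w(x_0)$. Thus (13) implies (21).

The last assertion follows from $c(z)\le\kappa^qc(z/\kappa)$ and $\mathcal E_{\gamma/\kappa^q}[\kappa^qX]=\kappa^q\mathcal E_\gamma[X]$. ■

REMARK 5.4. No density or ergodicity assumption is used, and no Bellman equation for the stochastic problem is solved. Inequality (21) has no learning period. It also shows that if some strategy has a finite long run cost at risk parameter $\gamma$, then $\hat V$ has a finite cost at $\gamma/\kappa^q$.

**6. Dependence on the dimension.** No attempt was made to optimize (3), but polynomial growth in $n$ is necessary. The proof below iterates the two machine example from online load balancing (compare [2]). The nested norms are similar to those used in [13].

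THEOREM 6.1. *For every $q>1$ there are systems of arbitrarily large dimension $n$, with $A$ nilpotent and with a cost as in Theorem 4.1 for $p=q$, that have the following property. For every law-free strategy there is a sequence of independent, bounded, symmetric noise variables for which its total cost from $x_0=0$ is at least $(n^{1/6}/5)^q$ times the optimal one. The optimal cost is finite and positive.*

*Proof. Step 1. An allocation problem.* Let $\mathcal I_k=\{1a,1b,2a,2b\}^k$ and $\mathcal I'_k=\{1,2a,2b\}^k$. Erasing the letters $a,b$ from a word leaves an element of $\{1,2\}^k$. Its lexicographic rank $\tau\in\{1,\dots,2^k\}$ is called the *slot* of the word. Replacing $1a$ and $1b$ by $1$ maps $\mathcal I_k$ onto $\mathcal I_k'$ and preserves slots. Let $\Sigma:\mathbb R^{\mathcal I_k}\to\mathbb R^{\mathcal I'_k}$ sum over the fibres of this map.

Split vectors into blocks according to the first symbol, and define norms by $\rho_0=|\cdot|$ and

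$$\rho_k(\xi)=\max_{\sigma\in\{a,b\}}\big(\rho_{k-1}(\xi_{1\sigma})+\rho_{k-1}(\xi_{2\sigma})\big).$$

Then $\rho_k$ is at most the $\ell^1$ norm.

Define a random demand $\Delta^k\in\mathbb R^{\mathcal I_k'}$ recursively. The demand $\Delta^0$ is a fair sign. For $k\ge1$ toss a fair coin $\sigma\in\{a,b\}$, put independent copies of $\Delta^{k-1}$ in the blocks $1$ and $2\sigma$, and put zero in the remaining block. Given all the coins, each slot contains one nonzero entry at a known position, and these entries are independent fair signs.

An *allocation* is a random vector $\xi$ with $\Sigma\xi=\Delta^k$. Call it *online* if its coordinates in slot $t$ are functions of the demand in slots up to $t$ and of an auxiliary variable independent of the demand. Every online allocation satisfies

$$E\rho_k(\xi)\ge(3/2)^k.\tag{25}$$

This is clear for $k=0$. For $k\ge1$ the pair $(\xi_{1a},\xi_{1b})$ is independent of $\sigma$, so

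$$E\rho_k(\xi)\ge E\rho_{k-1}(\xi_{1\sigma})+E\rho_{k-1}(\xi_{2\sigma})\ge\tfrac12E\rho_{k-1}(\xi_{1a}+\xi_{1b})+E\rho_{k-1}(\xi_{2\sigma}).$$

Both vectors on the right are online allocations of a copy of $\Delta^{k-1}$, and (25) follows by induction.

If instead the coins are known in advance, allocate block $1$ of the demand to $1\bar\sigma$, where $\bar\sigma\ne\sigma$, and proceed recursively. This uses each sign only in its own slot and gives $\rho_k(\xi)=1$.

*Step 2. The control system.* Take $u_t\in\mathbb R^{\mathcal I_k}$. The state consists of a register $b_t\in\mathbb R^{\mathcal I_k'}$, which holds the current noise, and of one delay line for each $i\in\mathcal I_k$. The line for $i$ has length $\ell(i)=2^k+1-\tau(i)$ and output $o_t(i)=u_{t-\ell(i)}(i)$. Then $A$ is nilpotent and $4^k\le n\le3\cdot8^k$. Put

$$c(z)=\rho_k(o)^q+\big(2^k\|\Sigma u-b\|_{\ell^1}\big)^q+\varepsilon|z|^q.$$

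For $1\le t\le2^k$ let the noise $b_t$ be the part of $\Delta^k$ in slot $t$, and let it be zero afterwards. For fixed coins this noise is independent and symmetric. By Step 1 the optimal cost is then at most $2$, provided $\varepsilon>0$ is small.

Let $J$ be the cost of a law-free strategy, averaged over the coins. The vector $\xi=o_{2^k+1}$ has coordinates $u_{\tau(i)}(i)$. It becomes an online allocation after its coordinates in slot $t$ are corrected by a vector of $\ell^1$ norm at most $\|\Sigma u_t-b_t\|_{\ell^1}$. By (25) and Jensen's inequality,

$$(3/2)^k\le E\rho_k(\xi)+E\sum_{t=1}^{2^k}\|\Sigma u_t-b_t\|_{\ell^1}\le2J^{1/q}.$$

So for some values of the coins the ratio of costs is at least $((3/2)^k/4)^q$. Finally $(3/2)^k\ge8^{k/6}\ge(n/3)^{1/6}$ and $4\cdot3^{1/6}<5$. ■

REMARK 6.2. Neither evenness nor centering can be dropped from Theorem 4.1. Take $x_{t+1}=u_t+W_{t+1}$, $x_0=0$ and $W_t=0$ for $t\ge2$. A law-free strategy with a finite ratio must choose $u_0=0$, because zero noise has optimal cost zero. For $c=x_+^2+lx_-^2+u^2$ and a fair sign $W_1$ it then pays at least $l/2$, whereas $u_0=1$ costs $3$. For $c=lx^2+u^2$ and $W_1=1$ it pays at least $l$, whereas $u_0=-1$ costs $1$. In both cases $l$ is arbitrary.

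REMARK 6.3. The strategy has to be nonlinear in general. For $x_{t+1}=x_t+u_t$ and $c=x^2+u^4$, moving to zero at constant speed in about $|x_0|^{1/2}$ steps gives $w(x_0)=O(|x_0|^{5/2})$ as $|x_0|\to\infty$. Any fixed linear strategy costs at least a positive multiple of $x_0^4$.

REMARK 6.4. The strategy (11) has memory and uses countably many linear filters. Whether a feedback of the current state alone would suffice is left open. Discounted functionals and terminal costs other than $w$ are not treated. Neither are the limiting cases $p=1$ and $q=\infty$, apart from the costs in Corollary 2.3.
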